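# Can Intra-Cluster Aggregation Slow Down Semi-Decentralized Federated Edge Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-decentralized federated edge learning (SD-FEEL), each edge server aggregates the models of its client nodes several times between two exchanges with its neighbors. Existing convergence bounds either ignore these intermediate aggregations or improve with them. In this paper, we ask whether they can slow down training on a fixed dataset, and by how much. We study convex quadratic losses with arbitrary non-IID data, data sizes and server topology. Periodic aggregation can be harmful exactly when a round contains at least three intra-cluster aggregations. The slowdown factor is at most $1.2984\ldots$ for positive semidefinite mixing, which is sharp, and at most $2.2$ in general. It remains bounded under random client dropout. For arbitrary participation patterns, however, the worst slowdown is $\Theta(\max\{1,\eta L\tau\}^{1/3})$, where $\eta$ is the learning rate, $L$ the smoothness constant and $\tau$ the length of a round. Irregular timing alone, with full participation, already makes the slowdown unbounded.

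## I. Introduction

Federated learning trains a shared model on data that stay on the devices that collected them [1]. Because uploads to the Cloud are slow, many systems place edge servers close to the devices. Each server averages the models of its own cluster frequently, while the clusters are reconciled less often, either through the Cloud [2] or by direct exchanges between servers [3], [4]. Sun *et al.* [4] analyzed the second design, SD-FEEL, on non-IID data. Its clusters aggregate every $\tau_1$ iterations, and its servers perform $\alpha$ gossip steps every $\tau=\tau_1\tau_2$ iterations.

The $\tau_2-1$ intermediate aggregations of a round consume wireless bandwidth, and they are meant to accelerate training. However, the bound in [4, Theorem 1] depends on the two periods only through $\tau_1\tau_2$, so it does not change when these aggregations are removed. Wang *et al.* [5] obtained a finer bound for the Cloud-based design when $\eta L\tau$ is small. It lies between the bounds for FedAvg with periods $\tau_1$ and $\tau$, which they call the sandwich behavior. Subsequent works corrected the drift at both levels [6] and sharpened the role of the topology [7], [8]. An ordering of upper bounds, though, does not tell which algorithm is faster on given data. For quadratic losses, exact descriptions are available for single-level methods [9], [10]. Whether extra updates can delay convergence has also been studied for Glauber dynamics [11], [12]. We know of no such comparison for intra-cluster aggregation.

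In this paper, we fix the data, the learning rate and the inter-cluster protocol, and compare SD-FEEL with the same algorithm without its intermediate aggregations. Our contributions, for convex quadratic losses and every learning rate $\eta\le 1/L$, are as follows:

- For periodic aggregation with positive semidefinite mixing, the speedup lies between $1/1.2984\ldots$ and $\tau_2$, and both bounds are sharp. A slowdown is possible if and only if $\tau_2\ge3$. Thus the sandwich behavior fails for the algorithms themselves, but only by a universal factor.
- When client nodes miss intermediate aggregations at random, independently over time, the mean-square slowdown is bounded by a universal constant.
- For arbitrary participation, the worst slowdown has order exactly $\max\{1,\eta L\tau\}^{1/3}$. With full participation at irregular times, it is still at least $\exp(c\sqrt{\log(\eta L\tau)})$ for large $\eta L\tau$.

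Section II describes the system, and Section III states the results. Section IV constructs the worst-case examples, and Section V concludes. The remaining proofs are in the Appendix.

## II. Semi-Decentralized FEEL

### A. System Model

The client nodes $i\in\mathcal C$ are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_D$, whose edge servers form a connected graph. Client node $i$ holds a fraction $m_i>0$ of the data and has a loss $F_i$ on $\mathbb R^M$. The global loss is $F=\sum_i m_iF_i$. We write $\tilde m_d=\sum_{i\in\mathcal C_d}m_i$, and $\hat m_i=m_i/\tilde m_d$ for $i\in\mathcal C_d$.

A state is a tuple $x=(x_i)_{i\in\mathcal C}$ of local models, with inner product $\langle x,x'\rangle=\sum_i m_i\,x_i^Tx_i'$. The states that are constant on every cluster form a subspace $\mathcal Y$, which we identify with the tuples of server models.

### B. Training Algorithm

A round starts in $\mathcal Y$, lasts $\tau$ iterations, and uses three procedures.

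*1) Local Model Update:* In every iteration, each client node replaces $x_i$ by $x_i-\eta\nabla F_i(x_i)$.

*2) Intra-cluster Model Aggregation:* After iteration $k<\tau$, each server selects a possibly empty subset of its cluster and replaces these models by their data-weighted average. The other client nodes keep their models. This operation $T_k$ is an orthogonal projection that fixes every element of $\mathcal Y$. After iteration $\tau$, all client nodes take part, which gives the orthogonal projection $\Pi$ onto $\mathcal Y$.

*3) Inter-cluster Model Aggregation:* The round ends with $\alpha$ gossip steps under the mixing matrix of [4]:

$$W=\Big(I-\frac{2}{\lambda_1+\lambda_{D-1}}\,\Omega\mathbf L\Big)^{\alpha}.$$

Here $\mathbf L$ is the graph Laplacian, $\Omega=\mathrm{diag}(1/\tilde m_d)$, and $\lambda_1,\lambda_{D-1}$ are the extreme nonzero eigenvalues of $\Omega\mathbf L$. Our guarantees only need $W$ to be a self-adjoint contraction on $\mathcal Y$, so exact averaging through the Cloud is also covered. We have $W\succeq0$ for even $\alpha$ and for exact averaging.

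We call $(T_1,\dots,T_{\tau-1})$ the *schedule* of the round. The *periodic* schedule of [4] has $T_k=\Pi$ when $\tau_1$ divides $k$, and $T_k=I$ otherwise. The *baseline* has $T_k=I$ for all $k<\tau$. Under exact averaging, these are HierFAVG [2] and FedAvg with period $\tau$, respectively.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1.** The losses are $F_i(w)=\frac12w^TH_iw-b_i^Tw$, with $0\preceq H_i\preceq LI$ and $\sum_im_iH_i\succ0$. The learning rate satisfies $0<\eta L\le1$.

No bound on the degree of non-IIDness is imposed. Let $A_i=I-\eta H_i$ and $A=\mathrm{diag}(A_i)$. A round is an affine map on $\mathcal Y$ with linear part $WU$, where

$$U=\Pi AT_{\tau-1}A\cdots T_1A\big|_{\mathcal Y}.\tag{1}$$

With unbiased mini-batch gradients, the expected models follow the same map. If $U_r$ denotes the operator (1) of round $r\ge1$, we define

$$\rho=\limsup_{r\to\infty}\ \max_{\|y\|=1}\big(\mathbb E\|WU_r\cdots WU_1y\|^2\big)^{1/(2r)},\qquad \gamma=1-\rho,$$

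where the expectation is over the schedules. For a repeated deterministic schedule, $\rho$ is the spectral radius of $WU$. Asymptotically, each reduction of the distance to the limit by a factor $e$ then takes between $1/\gamma-1$ and $1/\gamma$ rounds.

We write $U_0,\rho_0,\gamma_0$ for the baseline and call $\gamma_0/\gamma$ the *slowdown*. With $\Phi(t)=\Pi A^t|_{\mathcal Y}$, the baseline has $U_0=\Phi(\tau)$, and the periodic schedule has $U=\Phi(\tau_1)^{\tau_2}$. We put $K=I-U_0$.

### B. Comparison with the Baseline

Hansen's inequality [13] states that if $X\succeq0$, $\|S\|\le1$ and $0<a\le1$, then $S^*X^aS\preceq(S^*XS)^a$. In particular,

$$\Phi(t)\preceq\Phi(\tau)^{t/\tau}\qquad(1\le t\le\tau).\tag{2}$$

If (2) could be raised to the power $\tau_2$, periodic aggregation would never hurt. Matrix powers do not preserve order, and the next lemma bounds the resulting loss. Define

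$$c_*=\max_{x>0}\,(1-e^{-x})(1+1/x)=1.2984\ldots$$

This scalar constant was used by Ali *et al.* [14, Lemma 7] to compare gradient flow with ridge regression.

**Lemma 1.** *If $0\preceq Y\preceq Z\preceq I$ and $k\ge1$ is an integer, then $I-Z^k\preceq c_*(I-Y^k)$.*

*Proof.* The case $k=1$ is clear. For $k\ge2$, let

$$g(y)=\frac{y}{k-(k-1)y}=\frac1{k-1}\Big(\frac{k}{k-(k-1)y}-1\Big).$$

Inversion reverses the order of positive definite matrices, so $g(Y)\preceq g(Z)$. For $y\in(0,1]$, put $s=k(1/y-1)$. Then $g(y)=1/(1+s)$, and $y^{-k}=(1+s/k)^k$ lies in $[1+s,e^s]$. Hence $y^k\le g(y)$ and $1-y^k\le c_*(1-g(y))$, and both inequalities also hold at $y=0$. Therefore

$$I-Z^k\preceq c_*(I-g(Z))\preceq c_*(I-g(Y))\preceq c_*(I-Y^k).\qquad\square$$

For other schedules, $U$ need not be self-adjoint. We then compare the squared norm lost in a round.

**Lemma 2.** *Suppose that the schedules of different rounds are independent or deterministic. Suppose also that, for some $\Lambda\ge1$, every round satisfies*

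$$\max\{\langle y,Ky\rangle,\ \mathbb E\langle Uy,KUy\rangle\}\le\Lambda\big(\|y\|^2-\mathbb E\|Uy\|^2\big)\quad\text{for all }y\in\mathcal Y.\tag{3}$$

*Then $\gamma\ge\gamma_0/(12\Lambda)$.*

*Proof.* See Appendix B. $\square$

**Theorem 1 (Periodic aggregation).** *Under Assumption 1, the periodic schedule has the following properties.*

*(a) If $W\succeq0$, then $\gamma_0/c_*\le\gamma\le\tau_2\gamma_0$.*

*(b) For every $\alpha$, we have $\gamma\ge\gamma_0/2.2$. If $\tau_2\le2$, then $\gamma\ge\gamma_0$.*

*(c) For every $\tau_1$ and every $\tau_2\ge3$, some instance has $\gamma<\gamma_0$. In (a), no constant smaller than $c_*$ is valid for all $\tau_2$, and the factor $\tau_2$ cannot be reduced.*

*Proof.* See Appendix C for (a) and (b), and Section IV-B for (c). $\square$

**Theorem 2 (Random dropout).** *Under Assumption 1, suppose that intermediate aggregations occur at the multiples of $\tau_1$. Suppose that their sets of participants are i.i.d. over time, with an arbitrary distribution. Then $\gamma\ge\gamma_0/168$.*

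*Proof.* See Appendix D. $\square$

**Theorem 3 (Arbitrary schedules).** *Let Assumption 1 hold.*

*(a) Every deterministic sequence of schedules satisfies*

$$\gamma\ge\frac{\gamma_0}{240\max\{1,\eta L\tau\}^{1/3}}.$$

*(b) Whenever $\eta L\tau$ is sufficiently large, there are an instance and a repeated schedule with*

$$\gamma_0\ge1/30\qquad\text{and}\qquad\gamma\le4000\,(\eta L\tau)^{-1/3}.$$

*The instance has two servers and $O(\log(\eta L\tau))$ client nodes and model parameters.*

*(c) Whenever $\eta L\tau$ is sufficiently large, there are a two-server instance and a repeated schedule with all $T_k\in\{I,\Pi\}$ such that $\gamma_0\ge1/30$ and $\gamma\le\exp(-c\sqrt{\log(\eta L\tau)})$. Here $c>0$ is an absolute constant.*

*Proof.* See Appendix E for (a), and Section IV-C for (b) and (c). $\square$

*Remark 1.* The slowdown under full participation requires more than one cluster. If $D=1$ and $W=I$, then (2) gives $\|\Phi(t)\|\le\rho_0^{t/\tau}$. Every full-participation schedule then has $\rho\le\rho_0$.

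*Remark 2.* Convexity of the local losses is essential. For $\tau_2\ge3$, Section IV-B gives an instance with exact averaging, $\eta L=1$ and $1/2<\rho_0<\rho<1$. Multiply every $A_i$ by a number $r$ with $1/\rho<r^\tau<1/\rho_0$. The new losses are $L$-smooth because $r<2$, and SD-FEEL diverges on them. On the other hand, Hansen's inequality gives

$$\Big\|\sum_im_i(rA_i)^t\Big\|\le(r^\tau\rho_0)^{t/\tau}<1\qquad(1\le t\le\tau).$$

Thus the global loss is strongly convex, and FedAvg converges with every period from $1$ to $\tau$.

*Remark 3.* The theorems compare rates, and do not compare the biases of the limit points. All examples below have $b_i=0$, so both algorithms converge to the exact minimizer and no reduction of bias offsets the slowdown. For $C^2$ losses with a common minimizer, $WU$ is the Jacobian of a round at that point. For repeated schedules, the results therefore also compare local linear rates.

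## IV. Worst-Case Examples

### A. Settings

All examples have two servers, for which $W$ is exact averaging for every $\alpha$. If $U^{(d)}$ is the block of $U$ belonging to cluster $d$, then $\rho$ is the spectral radius of $\tilde m_1U^{(1)}+\tilde m_2U^{(2)}$.

### B. Periodic Aggregation

Let $\eta L=1$ and $k=\tau_2$. We may prescribe $X_i=A_i^{\tau_1}$ freely, subject to $0\preceq X_i\preceq I$. Let cluster 1 contain client nodes 1 and 2 and have weight $\varepsilon$. Let cluster 2 contain one client node, with $X_3=vv^T$ for a unit vector $v$. Put $Y=\hat m_1X_1+\hat m_2X_2$. First-order perturbation of the simple eigenvalue $1$ of $vv^T$ gives

$$\lim_{\varepsilon\to0}\frac{\gamma_0}{\gamma}=\frac{1-v^T(\hat m_1X_1^k+\hat m_2X_2^k)v}{1-v^TY^kv}.\tag{4}$$

*1) A slowdown for every $k\ge3$:* Take $\hat m_1=\hat m_2=1/2$ and

$$X_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad X_2=s\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad v=\begin{pmatrix}0\\1\end{pmatrix}.$$

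The numerator of (4) is $1-(2s)^k/4$. Since $Y$ has nonnegative entries, $v^TY^kv\ge Y_{21}Y_{11}^{k-2}Y_{12}\ge s^22^{-k}$. Hence (4) exceeds $1$ for small $s>0$.

*2) Sharpness of $c_*$:* Fix $x>0$ and a small angle $\phi>0$, and put $\psi=\phi x/(1+x)$. Let $v=(1,0)^T$, and let $Q_\phi$ be the projection onto $(-\sin\phi,\cos\phi)^T$. Take

$$X_1=I-\frac xkQ_\phi,\qquad X_2=I-Q_\psi,\qquad\hat m_2=k^{-1/2}.$$

As $k\to\infty$, the numerator of (4) tends to $(1-e^{-x})\sin^2\phi$. We also have $\sqrt k(I-Y)=Q_\psi+\hat m_1xk^{-1/2}Q_\phi$, so the eigenvalues of $Y$ are

$$1-\frac{1+o(1)}{\sqrt k}\qquad\text{and}\qquad1-\frac{x\sin^2(\phi-\psi)+o(1)}{k}.$$

The eigenvector of the second tends to $(\cos\psi,\sin\psi)^T$. Therefore (4) tends to

$$\frac{(1-e^{-x})\sin^2\phi}{1-\cos^2\psi\;e^{-x\sin^2(\phi-\psi)}}.$$

Since $\psi^2+x(\phi-\psi)^2=\phi^2x/(1+x)$, this tends to $(1-e^{-x})(1+1/x)$ as $\phi\to0$. Maximizing over $x$ gives $c_*$.

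*3) Sharpness of $\tau_2$:* Take instead two identical clusters with $M=1$. Each contains a client node with $X_i=0$ and $\hat m_i=\varepsilon$, and another with $X_i=1$. Then $\gamma/\gamma_0=(1-(1-\varepsilon)^k)/\varepsilon\to k$. This proves Theorem 1(c).

### C. Irregular Aggregation

The bad schedules use client nodes with little data to steer a dominant client node to one of its own minimizers. It waits there for most of the round and is then steered back, so that the round achieves almost nothing. Turning a vector through many small projections at little loss of norm is the device behind divergent products of projections [15], [16]. Here it must be done in few iterations and with fixed losses. For this we use a Gray-code path, as in the Klee–Minty cube [17].

An *$(\varepsilon,t)$-transport* consists of one cluster, unit vectors $v,p$ with $|v^Tp|\le7/9$, and a sequence of at most $t$ iterations and their aggregations, subject to two conditions:

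- Client node $0$ has $A_0=I$ and $\hat m_0\ge1/2$. All others have $\frac12I\preceq A_i\preceq I$.
- Starting from the common model $v$, the final models satisfy $\sum_i\hat m_i\|\Gamma_ix_i\|^2\ge1-\varepsilon$. Here $\Gamma_0=pp^T$, and $\Gamma_i$ is the orthogonal projection onto $\ker(I-A_i)$ for $i\ne0$.

**Lemma 3.** *Let $0<\varepsilon<1$ and $\eta L\tau\ge4t/\varepsilon$. An $(\varepsilon,t)$-transport yields a two-server instance and a repeated schedule with $\gamma_0\ge1/30$ and $\gamma\le\varepsilon$. Full participation is preserved.*

*Proof.* We may assume that the transport has exactly $t$ iterations. Let $b=\lceil1/(\eta L)\rceil$. Replace each $A_i$ by $A_i^{1/b}$ and each local update by $b$ local updates. The outcome is unchanged, and $I-A_i^{1/b}\preceq I/b\preceq\eta LI$. The transport now takes $bt\le\varepsilon\tau/2$ iterations.

Next replace $A_0$ by $I-(I-pp^T)/\tau$, and let $V$ be the resulting product of updates and aggregations. All factors are contractions, so this replacement moves the final state by at most $bt/\tau\le\varepsilon/2$ in the $\hat m$-weighted norm. With $\Gamma=\mathrm{diag}(\Gamma_i)$, it follows that $\|\Gamma Vv\|^2\ge1-2\varepsilon$.

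A round consists of the transport, then $\tau-2bt\ge1$ local updates, and then the transport in reverse order. This is a schedule of the form (1), with $U^{(1)}=\Pi V^*A^{\tau-2bt}V$. Since $A^{\tau-2bt}\succeq\Gamma$, the symmetric matrix $U^{(1)}$ satisfies $v^TU^{(1)}v\ge1-2\varepsilon$.

Let cluster 2 be a single client node with update matrix $I-(I-vv^T)/\tau$, and give both clusters weight $1/2$. Testing with $v$ gives $\rho\ge1-\varepsilon$. In the baseline, this client node and client node $0$ alone give

$$\gamma_0\ge\tfrac14(1-e^{-1})\,\lambda_{\min}(2I-pp^T-vv^T)\ge\tfrac14(1-e^{-1})\cdot\tfrac29>\tfrac1{30}.\qquad\square$$

**Lemma 4.** *Let $N=2^n$ with $n\ge10$. The following transports exist, with $2n+1$ client nodes and $M=n+1$:*

*(a) an $(800/N,\ 2800N^2)$-transport;*

*(b) a $(30/N,\ 2^{O(n^2)})$-transport in which every aggregation has full participation.*

*Proof.* See Appendix F. $\square$

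For Theorem 3(b), take the largest $N=2^n$ with $14N^3\le\eta L\tau$. Lemmas 3 and 4(a) give $\gamma\le800/N\le4000(\eta L\tau)^{-1/3}$. For Theorem 3(c), use Lemma 4(b) with $n$ a sufficiently small multiple of $\sqrt{\log(\eta L\tau)}$.

## V. Conclusions

We determined how much intermediate aggregations can slow down SD-FEEL on convex quadratic losses. Periodic aggregation costs at most a constant factor, also under random dropout, whereas arbitrary participation can cost a factor of order $(\eta L\tau)^{1/3}$. The constants in Theorems 2 and 3 are not optimized, and the lower bounds in Theorem 3 are asymptotic. For full participation at irregular times, the exact order remains open between the bounds of Theorem 3(a) and (c). The best constant for odd $\alpha$ and global comparisons for non-quadratic losses also remain open.

## Appendix

### A. Notations

Let $\theta=\eta L$. For $V\succeq0$ on $\mathcal Y$, let $f(V)=\|V^{1/2}WV^{1/2}\|$, which is the spectral radius of $WV$.

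The function $f$ is monotone. Indeed, $0\preceq V\preceq V'$ implies $V^{1/2}=CV'^{1/2}$ with $\|C\|\le1$, so that $V^{1/2}WV^{1/2}=CV'^{1/2}WV'^{1/2}C^*$. If $W\succeq0$, then $f(V)=\|W^{1/2}VW^{1/2}\|$, and $f$ is also convex.

### B. Proof of Lemma 2

Let $J=U_0^{1/2}$, so that $\|JWJ\|=\rho_0$ and $(I-J)^2\preceq I-J\preceq K$. For $x\in\mathcal Y$, put

$$y=Wx,\qquad a=(I-J)x,\qquad b=(I-J)y,\qquad d=\|x\|^2-\|y\|^2,$$

and write $\kappa_x=\langle x,Kx\rangle$ and $\kappa_y=\langle y,Ky\rangle$. Then

$$\rho_0\|x\|^2\ge\langle Jy,WJx\rangle=\|y\|^2-\langle b,y\rangle-\langle W^2x,a\rangle+\langle b,Wa\rangle.$$

Since $\|(I-W^2)x\|^2\le d$, the Cauchy–Schwarz inequality gives

$$\gamma_0\|x\|^2\le d+\kappa_y+\kappa_x+\sqrt{d\kappa_x}+\sqrt{\kappa_x\kappa_y}\le2(\kappa_x+d+\kappa_y).$$

Let $U$ and $U'$ belong to consecutive rounds, and take $x=Uz$. Bound $\mathbb E\kappa_x$ by (3) for $U$, and bound $\kappa_y$ by (3) for $U'$ conditionally on $y$. The losses of squared norm telescope, so

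$$\gamma_0\,\mathbb E\|U'y\|^2\le\gamma_0\,\mathbb E\|x\|^2\le2\Lambda\big(\|z\|^2-\mathbb E\|U'y\|^2\big).$$

Two rounds therefore multiply the expected squared norm by at most $2\Lambda/(2\Lambda+\gamma_0)\le1-\gamma_0/(3\Lambda)$. Hence $4\gamma\ge1-\rho^4\ge\gamma_0/(3\Lambda)$. $\square$

### C. Proof of Theorem 1(a) and (b)

By (2) and Lemma 1 with $Y=\Phi(\tau_1)$ and $Z=\Phi(\tau)^{1/\tau_2}$,

$$U\preceq(1-1/c_*)I+U_0/c_*.\tag{5}$$

Moreover, $I-U\preceq\tau_2(I-\Phi(\tau_1))\preceq\tau_2K$, which means that $U_0\preceq(1-1/\tau_2)I+U/\tau_2$. Part (a) follows because $f$ is monotone and convex, with $f(I)\le1$.

If $\tau_2=2$, then $U=\Pi A^{\tau_1}\Pi A^{\tau_1}|_{\mathcal Y}\preceq U_0$, so $\rho\le\rho_0$ for every $W$. If $\tau_2=1$, then $U=U_0$.

For the general bound, let $a=0.23$ and $V=U_0+aK$. By (5), $U\preceq V$, and hence $\rho\le r:=f(V)$. If $r\le0.54$, then $\gamma\ge0.46\ge\gamma_0/2.2$.

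Suppose that $r>0.54$. After replacing $W$ by $-W$ if necessary, there is a unit vector $z$ with $WVz=rz$. Put $\kappa=\langle z,Kz\rangle$. Expanding $U_0z=Vz-aKz$ and using $K^2\preceq K$, we obtain

$$\rho_0(1-\kappa)\ge\langle U_0z,WU_0z\rangle\ge r(1-\kappa)-a(r+a)\kappa.$$

Also $r^2\le\|Vz\|^2\le1-(1-a^2)\kappa$. Thus $\kappa<1$ and $\kappa/(1-\kappa)\le(1-r^2)/(r^2-a^2)$. It follows that

$$\gamma_0\le1-r+\frac{a(1-r^2)}{r-a}=(1-r)\frac{r(1+a)}{r-a}\le2.2\,\gamma.\qquad\square$$

### D. Proof of Theorem 2

Let $k=\tau_2$ and $X=A^{\tau_1}$. Denote the random aggregations of a round by $T^{(1)},\dots,T^{(k-1)}$, and let $T^{(k)}$ be a further independent copy. Put $\bar T=\mathbb ET^{(1)}$, $S=\bar T^{1/2}$ and $Y=SXS$. The contraction $S$ fixes every element of $\mathcal Y$.

For $y\in\mathcal Y$, define $x_0=y$ and $x_j=T^{(j)}Xx_{j-1}$. Then $Uy=\Pi x_k$ and $\bar x_j:=\mathbb Ex_j=SY^jy$. Let

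$$\delta=\|y\|^2-\mathbb E\|Uy\|^2,\qquad q=\langle y,(I-Y^k)y\rangle.$$

Since each $T^{(j)}$ is a projection, independence and Jensen's inequality give

$$\delta\ge\sum_{j<k}\mathbb E\langle x_j,(I-X\bar TX)x_j\rangle\ge\sum_{j<k}\langle\bar x_j,(I-X\bar TX)\bar x_j\rangle.$$

Next, we have

$$2(I-X\bar TX)-(I-X\bar T^2X)=I-X^2+X(I-\bar T)^2X\succeq0.$$

Therefore $2\delta\ge\sum_{j<k}(\|\bar x_j\|^2-\|\bar x_{j+1}\|^2)=\|y\|^2-\|SY^ky\|^2\ge q$.

Hansen's inequality gives $Y\preceq(SX^kS)^{1/k}$, so Lemma 1 yields $\langle y,Ky\rangle\le c_*q$. Furthermore, $\mathbb E\|Uy-y\|^2\le2\langle y,y-\bar x_k\rangle=2q$. Hence

$$\mathbb E\langle Uy,KUy\rangle\le2c_*q+4q\le14\delta.$$

Lemma 2 applies with $\Lambda=14$. $\square$

### E. Proof of Theorem 3(a)

As in Sakai's work on products of projections [18], we bound displacement in terms of lost squared norm. Fix $y\in\mathcal Y$. Let $x_0=y$ and $x_k=T_kAx_{k-1}$, with $T_\tau=\Pi$. Put

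$$G=I-A\preceq\theta I,\qquad q=\langle y,Gy\rangle,\qquad\delta=\|y\|^2-\|Uy\|^2.$$

Since $I-A^2\succeq G$, we have $\sum_{k<\tau}\langle x_k,Gx_k\rangle\le\delta$. Each $T_k$ is self-adjoint and fixes $y$, so

$$\|x_k-y\|^2\le2\langle y,y-x_k\rangle=2\sum_{s<k}\langle y,Gx_s\rangle\le2\sqrt{kq\delta}.$$

Consequently, for every real $t\in(0,\tau]$, some integer $0\le k<t$ satisfies

$$\langle x_k,Gx_k\rangle\le\delta/t,\qquad\|x_k-y\|^2\le2\sqrt{tq\delta}.\tag{6}$$

For this $k$, writing $y=x_k+(y-x_k)$ gives

$$q\le2\delta/t+4\theta\sqrt{tq\delta}\le2\delta/t+q/2+8\theta^2t\delta.$$

Thus $q\le(4/t+16\theta^2t)\delta$.

If $\theta\tau\le1$, take $t=\tau$. Since $I-A^\tau\preceq\tau G$, we obtain $\langle y,Ky\rangle\le\tau q\le20\delta$.

If $\theta\tau>1$, the choice $t=1/\theta$ gives $q\le20\theta\delta$. Now put $\chi=(\theta\tau)^{1/3}$ and apply (6) with $t=\tau/\chi$. This yields an index $k$ with $\|x_k-y\|^2\le9\chi\delta$ and $\tau\langle x_k,Gx_k\rangle\le\chi\delta$. Since $I-A^\tau$ is bounded by both $I$ and $\tau G$,

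$$\langle y,Ky\rangle^{1/2}\le\|y-x_k\|+\big(\tau\langle x_k,Gx_k\rangle\big)^{1/2}\le4\sqrt{\chi\delta}.$$

In both cases, $\langle y,Ky\rangle\le\Lambda\delta$ with $\Lambda=20\max\{1,\theta\tau\}^{1/3}$.

The adjoint $U^*$ is the operator (1) of the reversed schedule. Applying the same bound to $U^*$ and the vector $Uy$ gives

$$\langle Uy,KUy\rangle\le\Lambda\big(\|Uy\|^2-\|U^*Uy\|^2\big)\le\Lambda\delta,$$

where the last step uses $(I-U^*U)^2\succeq0$. Lemma 2 completes the proof. $\square$

### F. Proof of Lemma 4

*1) The path.* Let $\Delta=5/N$ and $\mu_l=(3/2)^l/(16N)$ for $0\le l<n$, so that $\sum_l\mu_l\le1/8$. For $0\le j<N$, define

$$s_0(j)=-1+\frac{2j+1}N,\qquad s_{l+1}(j)=1-2|s_l(j)|.$$

The $l$-th iterate of the map $s\mapsto1-2|s|$ on $[-1,1]$ is $2^l$-Lipschitz. It vanishes and changes sign exactly at the points $-1+(2k+1)2^{-l}$. Hence $s_n(j)=0$, and the signs $\sigma_l(j)$ of $s_l(j)$ are nonzero for $l<n$.

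Moreover, $\sigma_l(j)\ne\sigma_l(j-1)$ exactly when $j$ is an odd multiple of $2^{n-l-1}$. So exactly one sign changes at each $j\ge1$, and sign $l$ changes $2^l$ times, at intervals of $2^{n-l}$.

Let $a=4/9$ and

$$p_j=\big(1,\ s_0(j),\ as_1(j),\ \dots,\ a^{n-1}s_{n-1}(j)\big).$$

Summing geometric series gives $1\le\|p_j\|^2\le9/4$ and $\|p_j-p_{j-1}\|\le\Delta$. Let $v$ and $p$ be the unit vectors along $p_0$ and $p_{N-1}$. The vectors $p_0$ and $p_{N-1}$ differ only in the sign of $s_0$, so

$$v^Tp=1-2(1-1/N)^2/\|p_0\|^2\in[0,7/9].$$

For $u=(\xi,z_0,\dots,z_{n-1})$, set $z_n=0$ and define

$$\ell_{l,\sigma}(u)=z_l+\tfrac98\sigma z_{l+1}-\tfrac12\sigma a^l\xi\qquad(0\le l<n,\ \sigma=\pm1).$$

Then $\ell_{l,\sigma_l(j)}(p_j)=0$. Let $Q_{l,\sigma}$ be the orthogonal projection onto the coefficient vector of $\ell_{l,\sigma}$, whose squared norm is less than $3$. Put $B_j=\sum_l\mu_lQ_{l,\sigma_l(j)}$. Then $B_jp_j=0$, and we claim that

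$$\mathrm{dist}(u,\mathbb Rp_j)^2\le1000N\,u^TB_ju.\tag{7}$$

By subtracting $\xi p_j$, we may assume that $\xi=0$. Back substitution gives $|z_l|\le\sum_{k\ge l}(9/8)^{k-l}|\ell_{k,\sigma_k(j)}(u)|$. By the Cauchy–Schwarz inequality,

$$z_l^2\le\frac1{\mu_l}\sum_{r\ge0}\Big(\frac{27}{32}\Big)^r\cdot3\,u^TB_ju=\frac{96}{5\mu_l}\,u^TB_ju.$$

Since $\sum_l1/\mu_l\le48N$, the claim follows.

*2) Proof of (a).* Besides client node $0$, take client nodes $(l,\sigma)$ with weights $\mu_l$ and update matrices $I-\frac12Q_{l,\sigma}$. Client node $0$ has the remaining weight, which is at least $3/4$. Let

$$\mathcal S_j=\{0\}\cup\{(l,\sigma_l(j)):0\le l<n\},$$

and let $\omega\in[3/4,1]$ be its weight. For $1\le j<N$, stage $j$ consists of $2800N+1$ iterations, each followed by an aggregation over $\mathcal S_j$. There are at most $2800N^2$ iterations in total, and all models have norm at most $1$.

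Let $u_j$ be the common model of $\mathcal S_j$ after stage $j$, and let $u_0=v$. We prove by induction that

$$\mathrm{dist}(u_j,\mathbb Rp_j)\le\Delta,\qquad\|u_j-u_{j-1}\|\le6\Delta.\tag{8}$$

Consider a maximal interval during which a client node $i=(l,\sigma)$ is outside the aggregated set. It lasts at most $2^{n-l}$ stages and starts from some $u_{j'}$ with

$$\|Q_iu_{j'}\|\le2^{n-l}\Delta=5\cdot2^{-l}.\tag{9}$$

If $i\in\mathcal S_{j'}$, this follows from the induction hypothesis. Otherwise $j'=0$, and it follows from $Q_ip_{2^{n-l-1}}=0$. Until its next aggregation, the model of $i$ stays on the segment from $u_{j'}$ to $(I-Q_i)u_{j'}$.

Suppose that sign $l$ changes at stage $j$. Just before the first aggregation of this stage, the entering client node is within $7\cdot2^{n-l}\Delta=35\cdot2^{-l}$ of $u_{j-1}$, by (9) and the induction hypothesis. All other members of $\mathcal S_j$ are within $\Delta$ of $u_{j-1}$. Their average $u'$ therefore satisfies

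$$\|u'-u_{j-1}\|\le\Delta+\tfrac43\mu_l\cdot7\cdot2^{n-l}\Delta\le2\Delta.$$

Since $\mathrm{dist}(u_{j-1},\mathbb Rp_j)\le2\Delta$, we get $\mathrm{dist}(u',\mathbb Rp_j)\le4\Delta$.

Each remaining iteration multiplies the common model by $I-B_j/(2\omega)$, a positive semidefinite contraction that fixes $p_j$. By (7), these $2800N$ iterations multiply the distance to $\mathbb Rp_j$ by at most $e^{-1.4}<1/4$. They move the model by at most $4\Delta$. This proves (8).

It remains to bound the total decrease of $\sum_i\hat m_i\|x_i\|^2$, including a final application of the projections $\Gamma_i$:

- The two client nodes of level $l$ have $2^l+1\le2^{l+1}$ intervals of absence. By (9), each costs at most $25\mu_l4^{-l}$, including the local update on re-entry or the final projection.
- In a stage where sign $l$ changes, the first local update of the continuing members costs at most $\Delta^2$. The first aggregation costs the weighted variance, which is at most $\Delta^2+35^2\mu_l4^{-l}$. The remaining iterations cost at most $16\Delta^2$.
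- The final projections of the members of $\mathcal S_{N-1}$ cost at most $\Delta^2$.

The total is at most

$$18N\Delta^2+1275\sum_l\mu_l2^{-l}\le\frac{450}N+\frac{1275}{4N}<\frac{800}N.$$

*3) Proof of (b).* We first follow the path by a product of the projections $I-Q_{l,\sigma}$. Let $C_j=\prod_l(I-Q_{l,\sigma_l(j)})$, which fixes $p_j$ and preserves $p_j^\perp$.

When $C_j$ is applied to $u$, the squared lengths of its $n$ steps sum to $\|u\|^2-\|C_ju\|^2$, and the trajectory meets the kernel of each $Q_{l,\sigma_l(j)}$. Hence

$$\|Q_{l,\sigma_l(j)}u\|^2\le n\big(\|u\|^2-\|C_ju\|^2\big).$$

By (7), the norm of $C_j$ on $p_j^\perp$ is at most $e^{-1/(2000Nn)}$. Thus $C_j^{4000Nn^2}$ is within $N^{-2}$ of the projection onto $\mathbb Rp_j$.

Projecting $v$ successively onto $\mathbb Rp_1,\dots,\mathbb Rp_{N-1}$ gives a multiple $\bar u$ of $p$ with $\|\bar u\|^2\ge(1-\Delta^2)^N\ge1-25/N$. Therefore some product of at most $4000N^2n^3$ projections $I-Q_{l,\sigma}$ takes $v$ to within $1/N$ of $\bar u$.

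We now realize this product through the timing of the aggregations. Number the projections $Q_1,\dots,Q_{2n}$, and let $h=20000N^3n^3$ and $R=h^2$. For $1\le i\le2n$, set

$$\hat m_i=R^{\,i-2n-1},\qquad A_i=I-R^{-2i}Q_i.$$

Client node $0$ has the remaining weight, which is at least $1-2/R\ge1-1/N$.

Running $R^{2i}$ local updates and then aggregating the whole cluster multiplies a common model by $I-c_i\hat m_iQ_i-E_i$, where $c_i\in[1/2,1]$ and

$$\|E_i\|\le\sum_{1\le k<i}\hat m_k+\sum_{k>i}\hat m_kR^{2i-2k}\le4\hat m_i/R.$$

Repeating this $h/\hat m_i$ times gives a contraction within $e^{-h/2}+4/h\le5/h$ of $I-Q_i$, and takes at most $R^{4n+2}$ iterations.

The whole product is therefore realized with error at most $1/N$ in $2^{O(n^2)}$ iterations. The final common model $u$ is within $2/N$ of $\bar u$, so

$$\hat m_0(p^Tu)^2\ge(1-1/N)(1-29/N)\ge1-30/N.\qquad\square$$

## References

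[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[3] T. Castiglia, A. Das, and S. Patterson, "Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks," in *Proc. ICLR*, 2021.

[4] Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, "Semi-decentralized federated edge learning for fast convergence on non-IID data," arXiv:2104.12678, 2021.

[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[6] W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, "Hierarchical federated learning with multi-timescale gradient correction," in *Proc. NeurIPS*, 2024.

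[7] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[8] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[9] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[10] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," in *Proc. AISTATS*, 2021.

[11] Y. Peres and P. Winkler, "Can extra updates delay mixing?" *Commun. Math. Phys.*, vol. 323, 2013.

[12] A. E. Holroyd, "Some circumstances where extra updates can delay mixing," *J. Stat. Phys.*, vol. 145, 2011.

[13] F. Hansen, "An operator inequality," *Math. Ann.*, vol. 246, pp. 249–250, 1980.

[14] A. Ali, J. Z. Kolter, and R. J. Tibshirani, "A continuous-time view of early stopping for least squares," in *Proc. AISTATS*, 2019.

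[15] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354, 2012.

[16] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, pp. 175–186, 2014.

[17] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. Academic Press, 1972, pp. 159–175.

[18] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, vol. 59, 1995.
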